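# THE COST OF COUNTING GRAPH SUBSTRUCTURES WITH SUM-TYPE GRAPH NEURAL NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Random node inputs let Graph Neural Networks (GNNs) count substructures that anonymous message passing cannot see. We ask what this ability costs. We study sum-type GNNs, whose messages depend only on the sender and are merged by a sum, mean, maximum or similar operation. The cost is the number of bits a node sends, over all layers, channels and samples. For exact counting of a fixed pattern on all $N$-node simple graphs we prove a trichotomy. The cost is $\Theta(\log N)$, or linear up to a logarithm, or $\Omega(N^{3/2})$, according to whether the hereditary treewidth of the pattern is 1, 2 or larger. Cycles with at most seven nodes lie in the second class. Longer cycles and 4-node cliques lie in the third, and for growing cycles and cliques the exponent tends to 2. We then allow unlimited precision, with sum aggregation and piecewise smooth node functions. On weighted graphs, exact counting of cycles with at least eight nodes, or cliques with at least six, takes $\Theta(N^2)$ channels. This is the cost of sending the whole graph to every node.

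## 1 INTRODUCTION

Message-passing GNNs with identical node inputs are bounded by the Weisfeiler-Lehman (WL) test and cannot count triangles (Chen et al., 2020). Random inputs remove this obstruction (Abboud et al., 2021). Kanatsoulis & Ribeiro (2024) proposed to restore equivariance by taking moments of the output. They obtained formulas, built from Hadamard products of adjacency powers, for cycles with up to seven nodes. For 8-node cycles and 4-node cliques they switched to an input whose distribution encodes the triangles of the graph.

The appeal of this approach is that each sample costs one ordinary forward pass. Whether it yields an efficient counter depends on how many samples, channels and layers are required. This leads to the following question.

**Problem Definition 1.1** *Given a pattern $F$, how much must each node of a GNN with random inputs communicate in order to count the copies of $F$ in every $N$-node graph?*

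We study Problem 1.1 for sum-type GNNs, defined in Section 2. This class contains GIN, GCN, graph filter networks, virtual nodes and the sampled moment architecture of Kanatsoulis and Ribeiro. It excludes messages that depend on both ends of an edge, as in softmax attention. We find that the step from seven to eight nodes is a polynomial jump in cost, whatever the activation, normalization or graph-independent input.

All bounds are worst-case over graphs, for a fixed pattern. Our contributions are the following.

(C1) For exact counting on simple graphs at finite precision, we classify every pattern as logarithmic, nearly linear, or $\Omega(N^{3/2})$.

(C2) In the same setting, $\ell$-node cycles cost $N^{2-O(1/\ell)}$ and $s$-node cliques cost $N^{2-O(1/s^2)}$. The clique bound holds even for detection.

(C3) For sum aggregation with unlimited precision and piecewise $C^2$ node functions, we prove a tight $\Theta(N^2)$ channel bound for exact counting on weighted graphs. It covers cycles with at least eight nodes, cliques with at least six, and all patterns with six disjoint edges.

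**Related work:** Two lines of work are closest to ours. The first characterizes counting without node identifiers. There, the $k$-dimensional folklore WL test ($k$-FWL) counts exactly the patterns of hereditary treewidth at most $k$ (Arvind et al., 2020; Neuen, 2024). These impossibility results do not apply once nodes have random identifiers. The second line bounds capacity when identifiers are present. Loukas (2020) showed that depth times width must be $\Omega(N/\log N)$ to detect odd cycles of length at least five. Sun et al. (2019) showed that triangle detection needs $\Omega(N/\log N)$ matrix-vector products. To our knowledge, no superlinear GNN capacity bound was known for counting a fixed cycle or clique. Appendix A gives further comparisons and the origins of our techniques.

## 2 MESSAGE-PASSING GNNS AND THEIR COST

Let $G=(\mathcal V,\mathcal E)$ have $N$ nodes and adjacency matrix $S$. The initial state of node $v$ is a random input $x_v$. The inputs may have any dimension and any joint distribution that does not depend on $\mathcal E$.

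A **sum-type GNN** runs a fixed sequence of rounds. Round $t$ has a finite commutative monoid $(\mathcal M_t,\oplus)$. Each node $u$ computes a message $m_u\in\mathcal M_t$ from its state. Each node $v$ then receives

$$\bigoplus_{u\in\mathcal N(v)}m_u\quad\text{(local round)}\qquad\text{or}\qquad\bigoplus_{u\in\mathcal V}m_u\quad\text{(pooling round)}\tag{1}$$

and updates its state. The output is a function of the pooled values. States may have any size, and all functions are arbitrary measurable maps that may depend on $N$. The **cost** is

$$B=\sum_t\lceil\log_2|\mathcal M_t|\rceil .$$

The GNN **computes** $f$ if, on every $N$-node graph $G$, it outputs $f(G)$ with probability at least $2/3$. For a count, an error below $1/2$ is enough, since the output can be rounded.

As an example, take $L$ layers of the form $\rho[\sigma(\sum_{k=0}^K S^kXH_k)]$, each of width $D$. Run them on $M$ samples with $b$-bit fixed-point messages and exact sums. Averaging over samples happens inside a node and is free. Normalizing by averages over nodes uses pooling rounds. Hence

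$$B=O\big(MLKD\,(b+\log N)\big).\tag{2}$$

## 3 STUDYING COUNTS THROUGH HOMOMORPHISMS

A **pattern** is a fixed simple graph with at least one edge and no isolated nodes. Write $\mathrm{sub}(F,G)$ for the number of copies of $F$ in $G$, and $\hom(H,G)$ for the number of homomorphisms from $H$ to $G$.

A **quotient** of $F$ is obtained by partitioning its nodes into independent sets, merging each set into one node, and suppressing parallel edges. The **hereditary treewidth** $\mathrm{htw}(F)$ is the largest treewidth of a quotient. Thus $\mathrm{htw}(F)\ge2$ means that some quotient has a cycle, and $\mathrm{htw}(F)\ge3$ means that some quotient has a $K_4$ minor.

A **statistic** is a sum

$$f(G)=\sum_{H\in\mathcal H}c_H\hom(H,G),\tag{3}$$

where $\mathcal H$ is a fixed finite set of non-isomorphic graphs without isolated nodes. The coefficients may depend on $N$. We say that $H$ **occurs** in $f$ if $c_H\neq0$ for all large $N$.

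We use three published facts.

* **(F1)** $\mathrm{sub}(F,\cdot)$ is a statistic, and the graphs occurring in it are exactly the quotients of $F$ (Curticapean et al., 2017).
* **(F2)** The functions $\hom(H,\cdot)$, for non-isomorphic simple graphs $H$, are linearly independent on simple graphs (Lovász, 2012, Chapter 5).
* **(F3)** Suppose Alice holds $\alpha\in\{0,1\}^m$ and Bob holds $\beta\in\{0,1\}^m$. Deciding whether $\langle\alpha,\beta\rangle=0$, with public randomness and error at most $1/3$, takes $\Omega(m)$ bits of communication (Kalyanasundaram & Schnitger, 1992; Razborov, 1992).

## 4 THE COST OF COUNTING GRAPH SUBSTRUCTURES

This section treats simple graphs. The proofs are in Appendices B and C.

**Theorem 4.1 (Trichotomy)** *Let $F$ be a pattern. The least cost of a sum-type GNN that computes $\mathrm{sub}(F,\cdot)$ on $N$-node simple graphs satisfies the following bounds.*

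| $\mathrm{htw}(F)$ | Lower bound | Upper bound |
|---|---|---|
| $1$ | $\Omega(\log N)$ | $O(\log N)$ |
| $2$ | $\Omega(N)$ | $O(N\log N)$ |
| $\ge3$ | $\Omega(N^{3/2})$ | $O(N^2)$ |

*The upper bounds use i.i.d. inputs and the same functions at all nodes. With probability at least $1-1/N$, they also give every node the number of copies of $F$ that contain it.*

The first class consists of the stars and the two-edge matching (Arvind et al., 2020). Anonymous GNNs already count these. Random inputs therefore add no exactly countable pattern at sublinear cost.

### 4.1 LINEAR COST

The second class has a rigid structure. We show that every block of every quotient is an edge, a cycle, or a bundle of paths with common ends. Bundles are the shapes counted by the Hadamard products $S^{k_1}\odot\cdots\odot S^{k_r}$ that Kanatsoulis and Ribeiro use. Removing one end of a bundle leaves a tree, so one channel for each possible image of that end is enough.

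### 4.2 SUPERLINEAR COST BEYOND 2-FWL

The obstruction is easiest to see for $K_4$. Take four groups of $q^2$ nodes, each labeled by pairs from $[q]$. Alice chooses the edges between the first two groups, and Bob chooses those between the last two.

Wire Alice's groups to Bob's by testing one coordinate for equality. This can be done so that Alice's edge $(i,j)\sim(k,l)$ lies in a clique exactly when Bob has the edge $(i,k)\sim(j,l)$. The players then hold $q^4$ bits each, but the cut between them consists of only $4q$ bicliques. A biclique carries one merged message in each direction per round, whatever its size. So $B=\Omega(q^3)=\Omega(N^{3/2})$.

The next definition isolates what this argument needs.

**Definition 4.2 (Frame)** *A $k$-frame in a graph or multigraph $H$ consists of:*

* *four disjoint node sets $P_1,P_2,Q_1,Q_2$, each inducing a connected subgraph;*
* *an edge $e_P$ between $P_1$ and $P_2$, and an edge $e_Q$ between $Q_1$ and $Q_2$;*
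* *$2k$ edges between $P_1\cup P_2$ and $Q_1\cup Q_2$, called links, such that each of the four sets meets exactly $k$ links.*

*The frame is parallel if every link joins $P_1$ to $Q_1$ or $P_2$ to $Q_2$.*

The graph $H$ may have other nodes and edges. A $K_4$ minor gives a 2-frame.

**Theorem 4.3 (Frames)** *If a graph with a $k$-frame occurs in a statistic $f$, then every sum-type GNN that computes $f$ has cost $\Omega(N^{2-1/k})$.*

### 4.3 CYCLES, CLIQUES AND INDUCED PATTERNS

**Corollary 4.4 (Cycles and large patterns)** *For sum-type GNNs, counting $\ell$-node cycles costs $N^{1+o(1)}$ for $3\le\ell\le7$, and $\Omega(N^{3/2})$ for $\ell\ge8$. Counting any pattern with $4k+2$ disjoint edges costs $\Omega(N^{2-1/k})$. This includes cycles with $\ell\ge8k+4$.*

**Corollary 4.5 (Cliques and induced patterns)** *Let $s\ge4$ and $k=2\lfloor s/4\rfloor^2$. A sum-type GNN has cost $\Omega(N^{2-1/k})$ if it decides whether $G$ contains $K_s$. The same bound holds if it counts the induced copies of any fixed $s$-node graph.*

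**Remark 4.6** *Suppose that $L,K,D,b$ in (2) are all $N^{o(1)}$. Then exact triangle counting needs $N^{1-o(1)}$ samples. Estimating the number of 4-node cliques within any multiplicative factor needs $N^{3/2-o(1)}$ samples. Generating a graph-dependent input inside the network does not avoid these bounds, because the rounds that generate it are part of the cost.*

## 5 UNLIMITED PRECISION AND WEIGHTED GRAPHS

Counting bits says nothing about networks over the reals. We now treat these networks by a different method, which gives a tight bound. The proofs are in Appendix D.

A **weighted graph** is a symmetric matrix $S\in[0,1]^{N\times N}$ with zero diagonal. For a loopless multigraph $H$, put

$$\hom(H,S)=\sum_{p:V(H)\to\mathcal V}\ \prod_{ab\in E(H)}S[p_a,p_b].$$

A **weighted statistic** is a sum (3) over such multigraphs. The weighted count $\mathrm{sub}(F,S)$ is the sum, over all copies of $F$ in the complete graph, of the product of their edge weights.

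A **real GNN with $W$ channels** computes, for $t=1,\dots,W$,

$$m_t[v]=\varphi_{t,v}\big(x_v;\,y_1[v],\dots,y_{t-1}[v]\big)\in\mathbb R,\qquad y_t=S_tm_t,\tag{4}$$

where each $S_t$ is fixed to be either $S$ or $\mathbf 1\mathbf 1^T$. So $W$ counts scalar channels over all layers and samples. The output is a function $\psi$ of the values received by node 1, which include all pooled values.

The functions $\varphi_{t,v}$ and $\psi$ are measurable and **piecewise $C^2$**. This means that, for each fixed input, each of them agrees at every point with one of finitely many globally defined $C^2$ functions. Polynomial, sigmoid and ReLU perceptrons of any size qualify. The GNN computes $f$ if, for every weighted graph $S$, its output equals $f(S)$ with probability at least $2/3$.

**Theorem 5.1 (Quadratic cost)** *Let $f$ be a weighted statistic.*

1. *If a multigraph with a parallel 2-frame occurs in $f$, then the least number of channels of a real GNN that computes $f$ is $\Theta(N^2)$.*
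2. *If a multigraph with a $k$-frame occurs in $f$, then $\Omega(N^{2-1/k})$ channels are necessary.*

**Corollary 5.2 (Weighted cycles and cliques)** *Computing $\mathrm{sub}(F,S)$ with a real GNN takes $\Theta(N^2)$ channels in each of these cases:*

* *$F$ is a cycle with at least eight nodes;*
* *some block of $F$ contains two disjoint cycles, as in $K_s$ for $s\ge6$;*
* *$F$ has six disjoint edges.*

The proof constrains the Hessian of every polynomial that a real GNN computes. Give each node a position $z_v\in\mathbb R$, and let $Z=\mathrm{Diag}(z)$. Operations inside a node commute with $Z$. A multiplication by $S$ fails to commute only by $[Z,S]=ZS-SZ$. This matrix can have constant rank even when $S$ has rank $\Omega(N)$.

Index the Hessian $\nabla^2f(S)$ by ordered pairs of distinct nodes. Its entry at $((u,v),(u',v'))$ is the second derivative with respect to the weights of the edges $uv$ and $u'v'$. Define

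$$\Delta_z[(u,v),(u',v')]=(z_u-z_{u'})(z_u-z_{v'})(z_v-z_{u'})(z_v-z_{v'}).$$

**Proposition 5.3 (Hessian bound)** *If a real GNN with $W$ channels computes a polynomial $f$, then for every weighted graph $S$ and every $z\in\mathbb R^N$,*

$$\mathrm{rank}\big(\Delta_z\odot\nabla^2f(S)\big)\le128\,W\big(\mathrm{rank}[Z,S]+2\big).$$

We apply this to graphs with Cauchy weights $1/(z_u-z_{u'})$. Two parallel links square such a weight, and $\Delta_z$ cancels only one factor. What remains has rank $\Omega(N^2)$.

## 6 CONCLUSION

For sum-type GNNs, the patterns that can be counted exactly at nearly linear cost are those of hereditary treewidth at most two. Every other pattern costs $\Omega(N^{3/2})$. The boundary of 2-FWL thus survives random inputs as a polynomial gap in cost. On weighted graphs, long cycles and large cliques require as many channels, up to a constant factor, as collecting the whole graph.

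We have not determined the exponents inside the third class on simple graphs. For $K_4$, in both models, we know only that the exponent lies between $3/2$ and $2$. Our hard instances have large degrees, so they do not rule out cheap counting on bounded-degree graphs such as molecules.

## A RELATED WORK

Kanatsoulis et al. (2025) give a sample bound for random-input GNNs that does not depend on $N$. It concerns the additive error of a norm-bounded network, so it is consistent with Remark 4.6. Peltonen et al. (2026) observe that no real random variable has the moments assumed by Kanatsoulis & Ribeiro (2024). We do not use that assumption. Nerem et al. (2026) prove exponential trial lower bounds for distinguishing specially built graph pairs with a bounded palette of random colors. Our bounds concern fixed patterns and allow unique identifiers.

The bounds of Loukas (2020) and Sun et al. (2019) hold in models that give nodes more information than ours. For cliques, neither model admits a superlinear bound. In the first, neighbors can exchange their adjacency rows. In the second, $N$ products reveal the whole graph.

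Several of our tools have earlier sources.

* Encoding disjointness in 4-node cliques is due to Drucker et al. (2014) and Czumaj & Konrad (2018). The latter obtain $\Omega(\sqrt N/\log N)$ rounds in the CONGEST model.
* Fischer et al. (2018) name nodes by tuples over a small alphabet to obtain a small cut. This gives superlinear CONGEST bounds for specially constructed patterns. We use the same naming, but measure a cut by its bicliques, which lets the argument apply to every frame.
* Isolating one homomorphism count by tensor products is the method of Curticapean et al. (2017).
* Our linear upper bound marks one node per channel, as subgraph GNNs do (see Zhang et al., 2024).
* Abelson (1980) bounded smooth two-party communication by a Hessian rank, and displacement rank originates with Kailath et al. (1979). Proposition 5.3 combines these two ideas.

## B UPPER BOUNDS IN THEOREM 4.1

### B.1 THE STRUCTURE OF THE LINEAR CLASS

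We will use the following **merging step** several times. Suppose we are given disjoint nonempty node sets in $F$. In each set, pick one node from every component of the induced subgraph, and merge the picked nodes. They are pairwise nonadjacent, so the result is a quotient. In that quotient each set induces a connected subgraph.

Call four disjoint node sets a **quadruple** if every two of them are joined by an edge. A quadruple in a quotient pulls back to one in $F$. By the merging step, a quadruple in $F$ gives a quotient with a $K_4$ minor. Therefore $\mathrm{htw}(F)\ge3$ exactly when $F$ has a quadruple, as observed by Arvind et al. (2020). If $\mathrm{htw}(F)\le2$, then no quotient has a quadruple.

**Lemma B.1** *Let $H$ be a simple graph without a quadruple. Every block of $H$ that contains an edge is a single edge, a cycle, or a union of internally disjoint paths between two nodes.*

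*Proof.* Let $H'$ be a 2-connected block that is not a cycle. It has nodes $a,b$ joined by three internally disjoint paths, with interiors $I_1,I_2,I_3$. At most one interior is empty.

No component of $H'-\{a,b\}$ meets two of these interiors. Otherwise, take a shortest path in $H'-\{a,b\}$ between two different interiors, say $I_1$ and $I_2$, and let $I$ be its interior. Then $\{a\}\cup I_3$, $\{b\}$, $I_1\cup I$ and $I_2$ form a quadruple.

Now let $D$ be any component of $H'-\{a,b\}$. After renumbering, $D$ avoids $I_1$ and $I_2$, and $I_2\ne\emptyset$. By 2-connectivity, $D$ contains a neighbor $p$ of $a$ and a neighbor $p'$ of $b$. Choose $p=p'$ if possible.

If there were a node $w\in D\setminus\{p,p'\}$, then

$$\{a\}\cup I_1,\qquad\{b\},\qquad D\setminus\{w\},\qquad I_2\cup\{w\}$$

would be a quadruple. The last two sets are joined because $D$ is connected. Hence $D=\{p,p'\}$. By the choice of $p$ and $p'$, the edges meeting $D$ form a single $a$–$b$ path. ∎

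So every block that is not a single edge has at least two nodes whose individual removal leaves a tree.

### B.2 THE NETWORKS

**Indices.** Fix a prime $p\in(N^3,2N^3]$ and draw each $x_v$ uniformly from $\mathbb F_p$. The inputs are distinct with probability at least $1-1/N$. Pool the sums $\sum_vx_v^j$ for $j=1,\dots,N$, at cost $O(N\log N)$. Newton's identities recover the set of inputs from these sums. Each node takes the rank of its own input in that set as its index in $[N]$.

**Any pattern.** One local round over $\mathbb Z_2^N$ gives every node its row of $S$. One pooling round over $\mathbb Z_2^{N\times N}$ then gives every node all of $S$. The total cost is $O(N^2)$.

**Patterns with $\mathrm{htw}(F)\le2$.** By Möbius inversion over partitions of $V(F)$, the number of copies containing $v$ is a fixed linear combination of rooted counts. Each of these counts the homomorphisms from a quotient $H$ that send a chosen root to $v$. Components not containing the root contribute pooled totals, so we may assume that $H$ is connected.

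Process the blocks of $H$ from the leaves of the block tree towards the root. Let $r$ be the node of the current block $H'$ closest to the root. Every other node $c$ of $H'$ has a vector $w_c\in\mathbb Z^N$, the entrywise product of the results of the blocks hanging from $c$. Set $w_r=\mathbf 1$. The result of $H'$ is

$$g[v]=\sum_{\substack{\phi:H'\to G\\ \phi(r)=v}}\ \prod_{c\in V(H')}w_c[\phi(c)].$$

If $H'$ is an edge $rc$, then $g=Sw_c$.

Otherwise, Lemma B.1 gives a node $a\ne r$ such that $H'-a$ is a tree. Root this tree at $r$. Put $A_c=S\,\mathrm{Diag}(w_a)$ if $c$ is adjacent to $a$, and $A_c=\mathbf 1\mathbf 1^T$ if it is not. From the leaves upwards, compute

$$Y_c=(w_c\mathbf 1^T)\odot A_c\odot\bigodot_{d\text{ child of }c}SY_d .$$

Column $u$ is the usual recursion for counting tree homomorphisms, with $a$ sent to $u$. The weight $w_a[u]$ must be counted once. We therefore use $S\,\mathrm{Diag}(w_a)$ for one neighbor $c$ of $a$, and $A_c=S$ for the other neighbors. Then $g=Y_r\mathbf 1$.

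The rooted count is the entrywise product of the results of the blocks at the root. Node $v$ holds row $v$ of every matrix, and each multiplication by $S$ is one local round. All entries are integers of size $N^{O(1)}$, so addition modulo a large enough $N^{O(1)}$ is exact. There are $O(1)$ rounds, and the cost is $O(N\log N)$.

If $\mathrm{htw}(F)=1$, every block is an edge. No indices are needed, and the cost is $O(\log N)$. In all cases, one last pooling round turns the node counts into the total. ∎

## C LOWER BOUNDS ON SIMPLE GRAPHS

### C.1 FROM A GNN TO A TWO-PARTY PROTOCOL

An **$H$-instance** $\Gamma$ has disjoint node sets $V_a$ for $a\in V(H)$. It has edges between $V_a$ and $V_b$ only when $ab\in E(H)$. Let $\mathrm{col}(\Gamma)$ be the number of choices $(p_a)\in\prod_aV_a$ such that $p_ap_b$ is an edge for every $ab\in E(H)$.

A graph is **$r$-split** if its nodes are publicly divided between Alice and Bob in the following way. Alice knows the edges on her side and subsets $L_1,\dots,L_r$ of her nodes. Bob knows the edges on his side and subsets $R_1,\dots,R_r$ of his nodes. The crossing edges are the disjoint union of the sets $L_i\times R_i$.

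**Lemma C.1** *Suppose that $H$ occurs in $f$, and that a sum-type GNN of cost $B$ computes $f$ on $N$-node graphs. There is a constant $c>0$, depending only on $\mathcal H$, with the following property. For every $r$-split $H$-instance $\Gamma$ with at most $cN$ nodes, the players can compute $\mathrm{col}(\Gamma)$ with $O((r+1)B)$ bits and error at most $1/3$.*

*Proof.* First we simulate the GNN on an $r$-split graph. The players pad it to $N$ nodes with isolated nodes, which changes no term of (3). They draw the inputs with public randomness, and each maintains the states on their own side.

In a local round, Alice sends $\bigoplus_{u\in L_i}m_u$ for every $i$, and Bob sends $\bigoplus_{u\in R_i}m_u$. A node $v$ of Alice merges the messages of its neighbors on her side with Bob's values for those $i$ with $v\in L_i$. Bob's nodes do the same. In a pooling round, each player sends one partial aggregate. The total is $O((r+1)B)$ bits.

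By (F2), there are fixed simple graphs $X_j$ and numbers $\lambda_j$ such that $\sum_j\lambda_j\hom(H',X_j)$ equals 1 for $H'=H$ and 0 for every other $H'\in\mathcal H$. Homomorphism counts are multiplicative under the tensor product of graphs, so

$$\sum_j\lambda_jf(X_j\times\Gamma)=c_H\hom(H,\Gamma).\tag{5}$$

The graph $X_j\times\Gamma$ is $O(r)$-split. Its bicliques are $(\{\xi\}\times L_i)\times(\{\xi'\}\times R_i)$, for all $i$ and all ordered adjacent pairs $(\xi,\xi')$ in $X_j$.

Finally, let $\Gamma_{-T}$ be $\Gamma$ without the sets $V_a$ for $a\in T$. Then

$$\sum_{T\subseteq V(H)}(-1)^{|T|}\hom(H,\Gamma_{-T})=|\mathrm{Aut}(H)|\,\mathrm{col}(\Gamma).$$

Indeed, the left side counts the homomorphisms that meet every $V_a$. Composing one with the projection $\Gamma\to H$ gives a bijective endomorphism of $H$, which is an automorphism.

Thus $O(1)$ evaluations of $f$ suffice. Repeating each $O(1)$ times and taking the majority controls the error. ∎

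### C.2 PROOF OF THEOREM 4.3

Let $H$ occur in $f$ and have a $k$-frame with link set $\Lambda$. For each frame set $U$, let $\Lambda(U)$ be the $k$ links that meet it, and fix a spanning tree of $U$. Put $V_a=[q]^{\Lambda(U)}$ for $a\in U$. For $a$ outside the frame, let $V_a$ be a single node.

The sets $\Lambda(P_1),\Lambda(P_2)$ partition $\Lambda$, and so do $\Lambda(Q_1),\Lambda(Q_2)$. A pair of nodes at the ends of $e_P$ is therefore a word in $[q]^\Lambda$, and the same holds for $e_Q$. Given $\alpha,\beta:[q]^\Lambda\to\{0,1\}$, define the edges of $\Gamma$ as follows.

| Edge of $H$ | Pairs joined in $\Gamma$ |
|---|---|
| spanning tree edge | equal labels |
| link $\ell$ | labels that agree in coordinate $\ell$ |
| $e_P$ | words $w$ with $\alpha(w)=1$ |
| $e_Q$ | words $w$ with $\beta(w)=1$ |
| any other edge | all pairs |

In a choice counted by $\mathrm{col}(\Gamma)$, the tree edges force one label on each frame set. The links then force the word on $P_1\cup P_2$ to equal the word on $Q_1\cup Q_2$. Hence

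$$\mathrm{col}(\Gamma)=\sum_{w\in[q]^\Lambda}\alpha(w)\beta(w).\tag{6}$$

Give Alice the sets $V_a$ with $a\in P_1\cup P_2$, and give Bob the rest. Each link contributes $q$ bicliques to the cut, and each other crossing edge of $H$ contributes one. So $\Gamma$ is $O(q)$-split.

It has $O(q^k)$ nodes, so we can take $q=\Theta(N^{1/k})$ in Lemma C.1. By (F3), $qB=\Omega(q^{2k})$. This gives $B=\Omega(N^{2-1/k})$. ∎

### C.3 THE LOWER BOUNDS IN THEOREM 4.1

If $\mathrm{htw}(F)\ge3$, some quotient has a $K_4$ minor and hence a 2-frame. Apply (F1) and Theorem 4.3.

If $\mathrm{htw}(F)\ge2$, some quotient $H$ has a cycle $a_1a_2\cdots a_g$. Put $V_a=[n]$ on this cycle and use single nodes elsewhere. Join $i\in V_{a_1}$ to $j\in V_{a_2}$ when $\alpha(i,j)=1$. Join $j\in V_{a_2}$ to $i\in V_{a_3}$ when $\beta(i,j)=1$. Join equal labels along the rest of the cycle, and all pairs along the other edges of $H$. Then $\mathrm{col}(\Gamma)=\langle\alpha,\beta\rangle$.

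Give Bob the set $V_{a_3}$. For each node $p$ of Alice, use the biclique between $\{p\}$ and its neighbors in $V_{a_3}$, which Bob knows. The instance is $O(n)$-split. With $n=\Theta(N)$, Lemma C.1 and (F3) give $nB=\Omega(n^2)$.

For any $F$, cliques padded with isolated nodes give $\Omega(N)$ different counts. Some fixed value of the inputs is correct on two thirds of these graphs. The output takes at most $2^B$ values, so $B=\Omega(\log N)$. ∎

### C.4 PROOFS OF COROLLARIES 4.4 AND 4.5

**Cycles.** Adding unused nodes to one of its sets turns a quadruple into a partition. A quadruple in $C_\ell$ therefore gives a closed walk of length at most $\ell$ that covers every edge of $K_4$. All four degrees of $K_4$ are odd, so such a walk has length at least 8. Conversely, for $\ell\ge8$, the labels $1,2,3,4,1,3,4,2,\dots,2$ define a quadruple. Theorem 4.1 gives the first claim.

**Disjoint edges.** Consider the graph with edges $p_1p_2$ and $q_1q_2$, and with $k$ paths of length two between $p_i$ and $q_i$ for each $i\in\{1,2\}$. It has $4k+2$ edges. Assign these bijectively to $4k+2$ disjoint edges of $F$, and group the endpoints in $F$ by the node they represent.

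The merging step gives a quotient in which every group is connected. Let $P_i$ be the group of $p_i$. Let $Q_i$ be the union of the groups of $q_i$ and of its $k$ midpoints. These sets carry a $k$-frame, and Theorem 4.3 applies.

**Cliques.** Four disjoint sets of size $\lfloor s/4\rfloor$ in $K_s$, with all edges between $P_1\cup P_2$ and $Q_1\cup Q_2$ as links, form a frame with $k=2\lfloor s/4\rfloor^2$. The instance of Section C.2 is $s$-partite, so it has exactly $\mathrm{col}(\Gamma)$ copies of $K_s$. Simulating a detector on it, as in Lemma C.1, decides whether (6) vanishes. The same calculation gives the bound.

**Induced patterns.** By inclusion–exclusion, an induced count on $s$ nodes is a combination of subgraph counts on $s$ nodes, in which $K_s$ has a nonzero coefficient. No other $s$-node graph has $K_s$ as a quotient, and isolated nodes only contribute factors depending on $N$. So the induced count is a statistic in which $K_s$ occurs. Theorem 4.3 applies. ∎

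## D LOWER BOUNDS FOR REAL GNNS

### D.1 PROOF OF PROPOSITION 5.3

**Reduction to a smooth deterministic network.** Fix $S$. Let $\mathcal B_j$ be the set of weighted graphs within $1/j$ of $S$ in the maximum norm. Let $\theta_j(x)$ be the fraction of $\mathcal B_j$, by volume, on which the GNN with input $x$ is correct.

Fubini's theorem gives $\mathbb E\,\theta_j\ge2/3$. By the reverse Fatou lemma, some $x$ has $\limsup_j\theta_j(x)>0$. Fix this $x$.

Choosing one $C^2$ branch for each node function gives finitely many $C^2$ networks. At every graph, one of them has the same output as the original network. Hence one of them, with output $\Phi$, agrees with $f$ on a fraction of $\mathcal B_j$ that does not tend to zero.

We claim that all derivatives of $\Phi-f$ of order at most 2 vanish at $S$. Otherwise, let $h$ be its lowest nonzero homogeneous Taylor term, of degree $d\le2$. For large $j$, the box $j(\mathcal B_j-S)$ does not depend on $j$. On this box,

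$$j^d(\Phi-f)(S+E/j)\to h(E),$$

and $h(E)\neq0$ almost everywhere. By bounded convergence, the fraction on which $\Phi=f$ tends to zero, a contradiction. So $\nabla^2f(S)=\nabla^2\Phi(S)$.

**A formula for the Hessian.** Stack the channels into vectors $y,m\in\mathbb R^{WN}$. Then (4) reads $m=\varphi(y)$ and $y=\mathbf Sm$, where $\mathbf S=\bigoplus_tS_t$ is block diagonal.

Let $D$ be the Jacobian of $\varphi$ at $y$. Each $m_t$ depends only on earlier channels, so $\mathbf SD$ is nilpotent and $R=(I-\mathbf SD)^{-1}$ exists.

For a symmetric direction $E$, let $\mathbf E$ be block diagonal, with block $E$ in local channels and block $0$ in pooling channels. The derivatives of $y$ in directions $E$ and $E'$ are

$$\dot y=R\mathbf Em,\qquad y'=R\mathbf E'm.$$

The mixed derivative is

$$\dot y'=R\big(\mathbf EDy'+\mathbf E'D\dot y+\mathbf S\,\varphi''[\dot y,y']\big).$$

Put $a=R^T\nabla\psi$ and $K=\nabla^2\psi+\sum_i(\mathbf Sa)_i\nabla^2\varphi_i$. The mixed derivative of $\Phi=\psi(y)$ is then

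$$b(E)^T\,\Theta\,b(E'),\qquad b(E)=\begin{pmatrix}\mathbf Em\\ \mathbf Ea\end{pmatrix},\qquad\Theta=\begin{pmatrix}R^TKR&R^TD^T\\ DR&0\end{pmatrix}.\tag{7}$$

**The commutator of $\Theta$.** Let $\mathbf Z$ multiply every coordinate belonging to node $v$ by $z_v$, in both $\mathbb R^{WN}$ and $\mathbb R^{2WN}$. The matrices $D$ and $K$ couple only coordinates of the same node, so they commute with $\mathbf Z$.

Since $[Z,\mathbf 1\mathbf 1^T]$ has rank at most 2, the rank of $[\mathbf Z,\mathbf S]$ is at most

$$\kappa=W\big(\mathrm{rank}[Z,S]+2\big).$$

Also,

$$[\mathbf Z,R]=R\,[\mathbf Z,\mathbf S]\,DR.$$

So $[\mathbf Z,R]$ and $[\mathbf Z,R^T]$ have rank at most $\kappa$. By the product rule for commutators, the three nonzero blocks of $[\mathbf Z,\Theta]$ have ranks at most $2\kappa$, $\kappa$ and $\kappa$. Hence $\mathrm{rank}[\mathbf Z,\Theta]\le4\kappa$.

**The rank bound.** The weight of $uv$ corresponds to the direction $E=e_ue_v^T+e_ve_u^T$. Accordingly, $b(E)=b_{uv}+b_{vu}$, where $b_{uv}$ is supported on the coordinates of node $u$. Formula (7) splits the Hessian into four matrices. The first satisfies

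$$(z_u-z_{u'})\,b_{uv}^T\Theta\,b_{u'v'}=b_{uv}^T[\mathbf Z,\Theta]\,b_{u'v'},$$

and the right side defines a matrix of rank at most $4\kappa$.

Each of the other three factors of $\Delta_z$ is a matrix of rank at most 2. Rank is submultiplicative under $\odot$, so this part of $\Delta_z\odot\nabla^2\Phi$ has rank at most $32\kappa$. The other three parts are handled in the same way, each with its own factor of $\Delta_z$. The total is at most $128\kappa$. ∎

### D.2 ISOLATING ONE MULTIGRAPH

Let $H$ occur in $f$ and have a frame. A **weighted $H$-instance** has disjoint sets $V_a$ and a matrix $A_e\in[0,1]^{V_a\times V_b}$ for each edge $e=ab$. Let $\hat A_e$ be the symmetric matrix on $\bigcup_aV_a$ with blocks $A_e$ and $A_e^T$ and zeros elsewhere. Put

$$\mathrm{col}=\sum_{(p_a)\in\prod_aV_a}\ \prod_{e=ab}A_e[p_a,p_b].$$

Fix $A_e$ for every $e$ in $E_0=E(H)\setminus\{e_P,e_Q\}$. Then $\mathrm{col}$ is a bilinear form in $A_{e_P}$ and $A_{e_Q}$. Let $T$ be its matrix, whose rows and columns are pairs of nodes.

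**Lemma D.1** *Suppose that a real GNN with $W$ channels computes $f$. Suppose that the instance has at most $cN$ nodes, for a small enough constant $c>0$ depending only on $\mathcal H$. If $\mathrm{rank}[Z,\hat A_e]\le r$ for all $e\in E_0$, then $\mathrm{rank}(\Delta_z\odot T)=O((r+1)W)$.*

*Proof.* Let $\mathrm{inj}(H',S)$ be the part of $\hom(H',S)$ that comes from injective maps. On matrices of a large enough fixed size, these polynomials are nonzero. They have disjoint sets of monomials for non-isomorphic loopless multigraphs without isolated nodes. Moreover, $\hom(H',\cdot)$ equals $\mathrm{inj}(H',\cdot)$ plus such polynomials for multigraphs with fewer nodes. So the functions $\hom(H',\cdot)$ are linearly independent on weighted graphs.

As in (5), it follows that

$$c_H\hom(H,S)=\sum_j\lambda_jf(X_j\otimes S)$$

for fixed weighted graphs $X_j$, where each Kronecker product is padded with isolated nodes.

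Consider $S(t)=\sum_{e\in E_0}t_e\hat A_e$, with $0\le t_e\le1/|E(H)|$. Give node $(\xi,p)$ of $X_j\otimes S(t)$ the position $z_p$, and give the padding nodes position 0. The resulting commutator is $X_j\otimes[Z,S(t)]$, padded with zeros, and has rank $O(r)$.

By the chain rule, the Hessian of $S\mapsto f(X_j\otimes S)$ is a linear combination of $O(1)$ submatrices of $\nabla^2f(X_j\otimes S)$. On each of them, the multiplier of Proposition 5.3 equals $\Delta_z$. Therefore, for every such $t$,

$$\mathrm{rank}\big(\Delta_z\odot\nabla^2\hom(H,S(t))\big)=O((r+1)W).\tag{8}$$

The matrix in (8) is a polynomial of bounded degree in $t$. By interpolation, its coefficient of $\prod_{e\in E_0}t_e$ is a linear combination of $O(1)$ of its values. So this coefficient obeys the same rank bound.

To identify it, expand the coefficient of $\prod_{e\in E(H)}t_e$ in $\hom(H,\sum_{e\in E(H)}t_e\hat A_e)$. Its terms are indexed by a map $p:V(H)\to\bigcup_aV_a$ and a permutation $\pi$ of $E(H)$. Define $\gamma$ by $p_a\in V_{\gamma(a)}$. A term vanishes unless $\gamma$ sends the ends of each edge $e$ to the ends of $\pi(e)$.

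As $H$ has no isolated nodes, such a $\gamma$ is onto and hence a permutation. So $(\gamma,\pi)$ is an automorphism of the multigraph $H$. Each automorphism contributes $\mathrm{col}$.

Now take $A_{e_P}$ and $A_{e_Q}$ to have a single entry equal to 1. This shows that the coefficient extracted from (8) contains a positive multiple of $\Delta_z\odot T$ as a submatrix. ∎

### D.3 PROOF OF THEOREM 5.1

**Lower bound in part 1.** Let $H$ have a parallel 2-frame. Put $V_a=[n]$ for $a$ in the frame, and use single nodes elsewhere, with $n=\Theta(N)$ small enough for Lemma D.1.

Give $i\in V_a$ the position $+i$ if $a\in P_1\cup P_2$, and $-i$ if $a\in Q_1\cup Q_2$. The remaining nodes have position 0. For $e\in E_0$, choose $A_e$ as follows.

* On a spanning tree of each frame set, $A_e$ is the identity.
* On the four links, $A_e$ is the Cauchy matrix $C[i,j]=1/(i+j)$.
* On every other edge, $A_e$ is the all-ones matrix.

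The matrix with entries $(z_p-z_{p'})A_e[p,p']$ is zero in the first case. It has rank 1 in the second case and rank at most 2 in the third. So Lemma D.1 applies with $r=4$.

Let $i,k,j,l$ be the labels of $P_1,P_2,Q_1,Q_2$, in that order. Then

$$T[(i,k),(j,l)]=\frac1{(i+j)^2(k+l)^2},\qquad\Delta_z[(i,k),(j,l)]=(i+j)(i+l)(k+j)(k+l).$$

Consequently,

$$(\Delta_z\odot T)[(i,k),(j,l)]=\frac{(i+l)(k+j)}{(i+j)(k+l)}=1+\frac{(i-k)(j-l)}{(i+j)(k+l)}.$$

The last fraction is the matrix $C\otimes C$, with rows scaled by $i-k$ and columns scaled by $j-l$. The Cauchy matrix $C$ is invertible, and each scaling vanishes at only $n$ indices. Hence

$$\mathrm{rank}(\Delta_z\odot T)\ge n^2-2n-1.$$

Lemma D.1 gives $W=\Omega(N^2)$.

**Upper bound in part 1.** Draw the inputs uniformly from $[N^3]$ and pool their first $N$ powers over the reals. As in Section B.2, this gives each node an index with probability at least $1-1/N$. The pooled values range over a finite set, so polynomial interpolation produces the one-hot vector of the index.

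Then $N$ local channels give each node its row of $S$, and $N^2$ pooling channels deliver $S$ to node 1. That node evaluates the polynomial $f$.

**Part 2.** Use the matrices of Section C.2 for $e\in E_0$. Give Alice's nodes position 1 and Bob's nodes position 0. Then $r=O(q)$, and $\Delta_z=1$ on all entries of $T$. By (6), $T$ is a permutation matrix of size $q^{2k}$. Lemma D.1 gives $W=\Omega(q^{2k-1})=\Omega(N^{2-1/k})$. ∎

### D.4 PROOF OF COROLLARY 5.2

Möbius inversion gives

$$|\mathrm{Aut}(F)|\,\mathrm{sub}(F,S)=\sum_\pi(-1)^{|V(F)|-|\pi|}\prod_{U\in\pi}(|U|-1)!\ \hom(F/\pi,S).$$

Here $\pi$ ranges over the partitions of $V(F)$ into independent sets, and $F/\pi$ keeps its parallel edges. Isomorphic quotients have the same sign, so every multigraph quotient occurs. It remains to find one with a parallel 2-frame.

**Cycles.** For $\ell\ge8$, wrap $C_\ell$ twice around a 4-cycle $p_1q_1q_2p_2$, placing the extra $\ell-8$ nodes on one copy of the edge $p_2p_1$. The four singletons carry a frame. Its links are the two copies of $p_1q_1$ and the two copies of $p_2q_2$.

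**Two disjoint cycles in a block.** Call the cycles $O_1$ and $O_2$. By Menger's theorem, two disjoint paths join them and meet them only at their ends. Let the first path have ends $p_1\in O_1$ and $p_2\in O_2$. Put $P_i=\{p_i\}$ and $Q_i=V(O_i)\setminus\{p_i\}$. Add the interior of the first path to $P_1$, and the interior of the second to $Q_1$. The links are the two edges of $O_i$ at $p_i$, for $i=1,2$.

**Six disjoint edges.** Assign them the roles of $e_P$, $e_Q$ and the four links. Group their endpoints into four sets accordingly, and apply the merging step of Section B.1. The six edges stay distinct in the multigraph quotient.

In each case, part 1 of Theorem 5.1 applies. ∎
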